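# A Partition-Free Proof of the Prior-Tracking Bound for Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A drifting class prior can be tracked from an unlabeled stream even when the source sample has no labeled negatives. The main theorem of Anonymous (2026) bounds the cumulative squared error by a temporal term of order $\widetilde{\mathcal O}(T^{1/3}V_T^{2/3})$ plus a path-dependent finite-source term. Its proof imports the temporal rate from the analysis of the ALIGATOR forecaster, which cuts the unknown path into nearly constant pieces. We ask: *does the proof need to construct these pieces?* It does not. One inequality between a dyadic interval and its two halves telescopes over the dyadic tree, and Hölder's inequality then gives the rate. This yields a short, self-contained proof of the full theorem, with the same estimator, learning rate, assumptions and finite-source constant. The only outside results used are the inequalities of Hoeffding, Jensen and Hölder.

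## 1 INTRODUCTION

In online label shift, the class proportions move over time, the class-conditional distributions stay fixed, and the learner sees no target labels (Wu et al., 2021; Bai et al., 2022; Baby et al., 2023). Anonymous (2026) study this problem with positive and unlabeled (PU) source data. Their Theorem 1 shows that the missing negatives affect only a finite-source term. The temporal term keeps its $T^{1/3}V_T^{2/3}$ dependence on the horizon $T$ and the total variation $V_T$.

The finite-source term is elementary. The difficulty lies in the temporal term, for which they cite the guarantee of ALIGATOR (Baby et al., 2021; 2023). The proof of that guarantee constructs a partition adapted to the path, counts its pieces, covers each piece by dyadic intervals, and controls the noise with high probability. Anonymous (2026) then convert the result to a bound in expectation.

The shortest earlier argument we know for this rate is that of Raj et al. (2020), for a different forecaster. It takes expectations directly, splits the path into $m$ pieces of small variation, and tunes $m$. To apply it to ALIGATOR, one must also cover each piece by dyadic intervals. The recent reduction of Wang et al. (2026a), which handles adversarial losses as well, constructs a random piecewise-constant path and tunes its tolerance.

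This raises our question: *can the tracking bound be proved without constructing any approximation of the path?*

It can. A standard calculation shows that ALIGATOR's expected error on a dyadic interval $I$ is at most $A+|I|V(I)^2$, where $A$ is polylogarithmic and $V(I)$ is the variation inside $I$. Consider the part of the error that exceeds $A$. When two halves are joined to form $I$, this excess grows by at most $A$. It also grows by at most $|I|V(I)^2$, since it can be no larger than that. The growth is therefore at most

$$\min\{A,\ |I|V(I)^2\}\le A^{2/3}|I|^{1/3}V(I)^{2/3},$$

and these terms sum to the required rate at every scale.

The contributions are the following.

- We prove a telescoping lemma (Lemma 1) that replaces three steps of the earlier route: the partition of the path, the dyadic covering of its pieces, and the tuning of their number.
- We use it to prove Theorem 1 of Anonymous (2026) from the definition of the algorithm, with explicit constants and for every learning rate $\eta\le1/8$ (Theorem 1). No regret bound is imported, and no concentration inequality is applied to the target stream.

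The other steps are known, and we credit and reprove them. Appendix A discusses related ideas. Appendices B and C contain the entire proof.

## 2 PROBLEM FORMULATION AND PERFORMANCE METRIC

**PU source data and the target stream.** We use the setting of Anonymous (2026). Let $P_+,P_-$ be the class-conditional distributions, and write $P_{\mathrm U,\pi}:=\pi P_++(1-\pi)P_-$. The holdout sample $S_0$ has $n_+$ draws from $P_+$ and $n_u$ draws from $P_{\mathrm U,\pi_0}$, where $\pi_0\in(0,1)$ is known.

An unknown deterministic path $\pi_{1:T}\in[0,1]^T$ generates the target stream. In round $t\in[T]:=\{1,\dots,T\}$, the learner outputs $\widehat\pi_t$ and then sees $X_t\sim P_{\mathrm U,\pi_t}$. All observations are independent.

**The statistic.** A fixed function $\phi:\mathcal X\to[0,1]$ has mean $\mu_\pm$ under $P_\pm$. Its separation $d:=\mu_+-\mu_-$ is at least a known number $d_{\min}>0$. In particular, $d_{\min}\le1$.

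**Prior-tracking error.** We bound $L_T^{\rm trk}:=\sum_{t=1}^T(\widehat\pi_t-\pi_t)^2$ in terms of

$$V_T:=\sum_{t=2}^T|\pi_t-\pi_{t-1}|,\qquad W_{\rm U}:=\sum_{t=1}^T(1-\pi_t)^2,\qquad W_+:=\sum_{t=1}^T(\pi_t-\pi_0)^2 .$$

## 3 ESTIMATING THE STATISTIC–PRIOR MAP

Under prior $\pi$, the statistic has mean $M(\pi):=\mu_-+d\pi$. Let $\widehat\mu_+$ and $\widehat\mu_0$ be its averages over the positive and unlabeled parts of $S_0$. The line through $(\pi_0,\widehat\mu_0)$ and $(1,\widehat\mu_+)$ estimates $M$:

$$\widehat M(\pi):=\frac{(1-\pi)\widehat\mu_0+(\pi-\pi_0)\widehat\mu_+}{1-\pi_0}=:\widehat\mu_-+\widehat d\,\pi. \tag{1}$$

For $\delta\in(0,1)$, put

$$\mathrm{rad}_+:=\sqrt{\frac{\log(4/\delta)}{2n_+}},\qquad \mathrm{rad}_0:=\sqrt{\frac{\log(4/\delta)}{2n_u}},\qquad \mathrm{rad}_{\rm PU}(\delta):=\max\Big\{\mathrm{rad}_+,\frac{\mathrm{rad}_0+\pi_0\,\mathrm{rad}_+}{1-\pi_0}\Big\}.$$

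We need three facts about $S_0$, all due to Anonymous (2026). They are proved in Appendix B.

**Proposition 1.** *If $\mathrm{rad}_{\rm PU}(\delta)\le d_{\min}/4$, then with probability at least $1-\delta$ we have $|\widehat\mu_--\mu_-|\le d_{\min}/4$, $\widehat d\ge d/2$, and*

$$\sum_{t=1}^T\big(\widehat M(\pi_t)-M(\pi_t)\big)^2\le F:=\frac{\log(4/\delta)}{(1-\pi_0)^2}\Big\{\frac{W_{\rm U}}{n_u}+\frac{W_+}{n_+}\Big\}. \tag{2}$$

## 4 ONLINE PRIOR TRACKING WITHOUT A PARTITION

### 4.1 The forecaster and its error on one interval

A *dyadic interval* is a set $\{i2^k,\dots,(i+1)2^k-1\}$ with integers $i,k\ge0$. Let $\mathcal I$ be the family of dyadic intervals contained in $[T]$. It has at most $\sum_{k\ge0}T/2^k=2T$ members.

ALIGATOR (Baby et al., 2021) forecasts a sequence $y_1,\dots,y_T$ using one expert for each $I\in\mathcal I$. In round $t\in I$, this expert predicts the average $m_{t,I}$ of the $y_s$ with $s\in I$ and $s<t$. An empty average is $0$. The weights start at $u_{1,I}:=1/|\mathcal I|$. With sums taken over the members of $\mathcal I$ that contain $t$, the forecast $p_t$ and the update for $I\ni t$ are

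$$w_{t,I}:=\frac{u_{t,I}}{\sum_{J\ni t}u_{t,J}},\qquad p_t:=\sum_{J\ni t}w_{t,J}m_{t,J},\qquad u_{t+1,I}:=\frac{u_{t,I}\,e^{-\eta(y_t-m_{t,I})^2}}{\sum_{J\ni t}w_{t,J}\,e^{-\eta(y_t-m_{t,J})^2}}. \tag{3}$$

The other weights do not change. Throughout, we write

$$A:=\frac{2\log(2T)}{\eta},\qquad K:=\lfloor\log_2T\rfloor+1.$$

For a sequence $\theta_{1:T}$ and an interval $I\subseteq[T]$, let $V(I):=\sum_{t:\,\{t-1,t\}\subseteq I}|\theta_t-\theta_{t-1}|$, and let $V:=V([T])$.

The next bound combines the usual sleeping-experts argument (Freund et al., 1997; Adamskiy et al., 2016) with the bias and variance of an average, as in Raj et al. (2020) and Baby et al. (2021). It is proved in Appendix C.1.

**Proposition 2.** *Let $y_1,\dots,y_T$ be independent, with means $\theta_1,\dots,\theta_T$ and values in a fixed real interval that contains $0$ and has length at most $2$. If $0<\eta\le1/8$, then*

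$$\sum_{t\in I}\mathbb E(p_t-\theta_t)^2\le A+|I|\,V(I)^2\qquad\text{for every }I\in\mathcal I. \tag{4}$$

### 4.2 From one interval to the whole horizon

The following deterministic lemma is where our proof departs from the earlier ones.

**Lemma 1.** *Let $r_1,\dots,r_T$ be real numbers with $\sum_{t\in I}r_t\le A+|I|V(I)^2$ for every $I\in\mathcal I$. Then*

$$\sum_{t=1}^Tr_t\ \le\ 2KA+\sum_{I\in\mathcal I}\min\{A,\ |I|V(I)^2\}\ \le\ K\big(2A+A^{2/3}T^{1/3}V^{2/3}\big). \tag{5}$$

*Proof sketch.* Let $G(I)$ be the positive part of $\sum_{t\in I}r_t-A$. If $I$ has halves $I'$ and $I''$, then $G(I)-G(I')-G(I'')\le\min\{A,G(I)\}$. Summing over the dyadic tree gives the first inequality, and Hölder's inequality gives the second. Appendix C.2 gives the complete proof.

### 4.3 The tracking guarantee

The estimator of Anonymous (2026) sets $a:=d_{\min}/2$, runs Eq. (3) on the observations $y_t$ below, and rescales and projects the forecast:

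$$y_t:=a\,\frac{\phi(X_t)-\widehat\mu_-}{\widehat d},\qquad \widehat\pi_t:=\mathrm{proj}_{[0,1]}(p_t/a). \tag{6}$$

It does not take $V_T$ as an input. The learning rate they prescribe is

$$\eta_\star:=\frac18\Big(1+\frac12\sqrt{\log(2e^2T^3)}\Big)^{-2}.$$

**Theorem 1.** *Let $\delta\in(0,1)$ satisfy $\mathrm{rad}_{\rm PU}(\delta)\le d_{\min}/4$, and let $0<\eta\le1/8$. With probability at least $1-\delta$ over $S_0$,*

$$\mathbb E\big[L_T^{\rm trk}\mid S_0\big]\le\frac{16KA}{d_{\min}^2}+8KA^{2/3}\,\frac{T^{1/3}V_T^{2/3}}{d_{\min}^{4/3}}+\frac{8F}{d_{\min}^2}. \tag{7}$$

*In particular, for $\eta=\eta_\star$,*

$$\mathbb E\big[L_T^{\rm trk}\mid S_0\big]\le1344\log^3(eT)\Big\{\frac1{d_{\min}^2}+\frac{T^{1/3}V_T^{2/3}}{d_{\min}^{4/3}}\Big\}+\frac{8\log(4/\delta)}{d_{\min}^2(1-\pi_0)^2}\Big\{\frac{W_{\rm U}}{n_u}+\frac{W_+}{n_+}\Big\}. \tag{8}$$

Eq. (8) is Theorem 1 of Anonymous (2026), with their universal constants made explicit as $C=1344$ and $c=3$. The proof is in Appendix C.3. It is unchanged if $\phi(X_t)$ is replaced by an average over a batch whose size is fixed in advance.

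## 5 CONCLUSION AND LIMITATION

We asked whether the PU tracking bound requires a piecewise-constant approximation of the prior path to be constructed. A telescoping sum over the fixed dyadic tree suffices. It also explains the exponents. Bounding the minimum in Eq. (5) by a weighted geometric mean produces $|I|^qV(I)^{2q}$, and Hölder's inequality adds such terms across disjoint intervals when $q+2q=1$.

**Limitations.** We keep the assumptions of the original theorem, including knowledge of $\pi_0$ and $d_{\min}$. As there, the bound is in expectation over the target stream, so we do not recover the high-probability statement of Baby et al. (2021). The constants and logarithms are not optimized. We do not revisit the lower bounds or the classification reduction of Anonymous (2026).

## REFERENCES

Dmitry Adamskiy, Wouter M. Koolen, Alexey Chernov, and Vladimir Vovk. A closer look at adaptive regret. *Journal of Machine Learning Research*, 17, 2016.

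Anonymous. Online adaptation to class-prior shift from positive and unlabeled data. Manuscript under double-blind review, 2026.

Dheeraj Baby and Yu-Xiang Wang. Online forecasting of total-variation-bounded sequences. In *NeurIPS*, 2019.

Dheeraj Baby, Xuandong Zhao, and Yu-Xiang Wang. An optimal reduction of TV-denoising to adaptive online learning. In *AISTATS*, 2021.

Dheeraj Baby, Saurabh Garg, Tzu-Ching Yen, Sivaraman Balakrishnan, Zachary C. Lipton, and Yu-Xiang Wang. Online label shift: Optimal dynamic regret meets practical algorithms. In *NeurIPS*, 2023.

Yong Bai, Yu-Jie Zhang, Peng Zhao, Masashi Sugiyama, and Zhi-Hua Zhou. Adapting to online label shift with provable guarantees. In *NeurIPS*, 2022.

M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3):295–317, 1967.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

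Sabyasachi Chatterjee and Subhajit Goswami. Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587, 2022.

Amit Daniely, Alon Gonen, and Shai Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

David L. Donoho. CART and best-ortho-basis: A connection. *The Annals of Statistics*, 25(5):1870–1911, 1997.

David L. Donoho and Iain M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81(3):425–455, 1994.

Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

Elad Hazan and C. Seshadhri. Adaptive algorithms for online decision problems. *Electronic Colloquium on Computational Complexity*, 14, 2007.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

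Stephen Pasteris, Chris Hicks, Vasilios Mavroudis, and Mark Herbster. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. In *NeurIPS*, 2024.

Anant Raj, Pierre Gaillard, and Christophe Saad. Non-stationary online regression. arXiv:2011.06957, 2020.

Yibo Wang, Wenhao Yang, Sifan Yang, Wei Jiang, Yuanyu Wan, and Lijun Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026a.

Yi-Han Wang, Peng Zhao, and Zhi-Hua Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026b.

Ruihan Wu, Chuan Guo, Yi Su, and Kilian Weinberger. Online adaptation to label distribution shift. In *NeurIPS*, 2021.

## A ADDITIONAL RELATED WORK

Baby & Wang (2019) obtained the online $T^{1/3}V^{2/3}$ rate using wavelet-based restarts. Baby et al. (2021) obtained it by aggregating averages over the geometric cover of Daniely et al. (2015), and Chatterjee & Goswami (2022) extended this approach to higher dimensions. Raj et al. (2020) used the interval-regret bound of Hazan & Seshadhri (2007). Our passage from regret to expected error is the same as theirs.

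Wang et al. (2026b) show by linear-programming duality that weighted covers by intervals account for every bound deducible from interval-regret guarantees alone. In that sense a cover is implicit in Lemma 1 too. The simplification is that it never has to be built, counted or tuned.

The ideas behind Lemma 1 have classical relatives. The sum of minima in Eq. (5) is modeled on the ideal risk of Donoho & Johnstone (1994), and bounding such a minimum by a fractional power is standard in wavelet thresholding. Donoho (1997) relates recursive dyadic partitions to Haar expansions, and adaptive dyadic subdivision goes back to Birman & Solomjak (1967). In online learning, Pasteris et al. (2024) use induction up a dyadic tree to bound the regret against a given segmentation. We are not aware of an earlier use of the telescoping inequality in Eq. (11) to obtain the online total-variation rate.

## B PROOF FOR THE STATISTIC–PRIOR MAP

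*Proof of Proposition 1.* An average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $r$ with probability at most $2e^{-2nr^2}$ (Hoeffding, 1963). Hence, with probability at least $1-\delta$, both $|\widehat\mu_+-M(1)|\le\mathrm{rad}_+$ and $|\widehat\mu_0-M(\pi_0)|\le\mathrm{rad}_0$. Since $M$ is affine, Eq. (1) then gives

$$|\widehat M(\pi)-M(\pi)|\le\frac{(1-\pi)\,\mathrm{rad}_0+|\pi-\pi_0|\,\mathrm{rad}_+}{1-\pi_0}\qquad(0\le\pi\le1). \tag{9}$$

At $\pi=0$ and at $\pi=1$, the right side is at most $\mathrm{rad}_{\rm PU}(\delta)\le d_{\min}/4$. Thus $|\widehat\mu_--\mu_-|\le d_{\min}/4$ and $\widehat d\ge d-d_{\min}/2\ge d/2$. For Eq. (2), square Eq. (9) at $\pi=\pi_t$, use $(x+y)^2\le2x^2+2y^2$, and sum over $t$. □

## C PROOFS FOR ONLINE PRIOR TRACKING

### C.1 Proof of the one-interval bound

*Proof of Proposition 2.* We have $|y_t-m_{t,J}|\le2$, and $z\mapsto e^{-\eta z^2}$ is concave where $2\eta z^2\le1$, hence on $[-2,2]$. This is the usual exp-concavity of the squared loss (Cesa-Bianchi & Lugosi, 2006). By Jensen's inequality, the denominator of the update in Eq. (3) is at most $e^{-\eta(y_t-p_t)^2}$. The update preserves the total weight, so $u_{T+1,I}\le1$. Multiplying the updates over $t\in I$ gives

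$$\eta\sum_{t\in I}\big[(y_t-p_t)^2-(y_t-m_{t,I})^2\big]\le\log\frac{u_{T+1,I}}{u_{1,I}}\le\log(2T).$$

For any bounded function $z$ of $y_1,\dots,y_{t-1}$, independence gives $\mathbb E(y_t-z)^2=\mathrm{Var}(y_t)+\mathbb E(z-\theta_t)^2$. Taking expectations above, the variances cancel:

$$\sum_{t\in I}\mathbb E(p_t-\theta_t)^2\le\frac A2+\sum_{t\in I}\mathbb E(m_{t,I}-\theta_t)^2. \tag{10}$$

The first round of $I$ contributes $\theta_t^2\le4$ to the last sum. In each later round, $m_{t,I}$ averages $j\ge1$ independent observations from $I$, each of variance at most $1$. Its variance is therefore at most $1/j$, and its bias is at most $V(I)$ in absolute value. So the last sum is at most $5+\log T+|I|V(I)^2$. Finally, $5+\log T\le8\log(2T)\le A/2$. □

### C.2 Proof of the telescoping lemma

*Proof of Lemma 1.* The dyadic interval $I_0:=\{0,\dots,2^K-1\}$ contains $[T]$. For dyadic $I\subseteq I_0$, put

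$$G(I):=\max\Big\{0,\ \sum_{t\in I\cap[T]}r_t-A\Big\}.$$

By hypothesis, $G(I)\le|I|V(I)^2$ for $I\in\mathcal I$. Also $G(I)=0$ if $I$ misses $[T]$. In particular, $G$ vanishes on all singletons.

Let $I$ have halves $I'$ and $I''$. The sum of the $r_t$ over $I\cap[T]$ is at most $(A+G(I'))+(A+G(I''))$, so $G(I)\le A+G(I')+G(I'')$. Since $G\ge0$, it follows that

$$G(I)-G(I')-G(I'')\le\min\{A,\ G(I)\}. \tag{11}$$

Sum Eq. (11) over all dyadic $I\subseteq I_0$ with $|I|\ge2$. The left side telescopes to $G(I_0)\ge\sum_{t=1}^Tr_t-A$. On the right, each $I\in\mathcal I$ contributes at most $\min\{A,|I|V(I)^2\}$, and intervals missing $[T]$ contribute nothing. Every other interval contains $0$ or $T+1$ and contributes at most $A$. There are at most two of these for each length $2,\dots,2^{K-1}$ and one of length $2^K$, so at most $2K-1$ in all. This proves the first inequality in Eq. (5).

The members of $\mathcal I$ have $K$ possible lengths, and those of a given length $\ell$ are disjoint. By $\min\{A,x\}\le A^{2/3}x^{1/3}$ and Hölder's inequality,

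$$\sum_{I\in\mathcal I,\ |I|=\ell}\min\{A,\ |I|V(I)^2\}\le A^{2/3}\sum_{I\in\mathcal I,\ |I|=\ell}|I|^{1/3}V(I)^{2/3}\le A^{2/3}T^{1/3}V^{2/3}. \tag{12}$$

Summing over $\ell$ proves the second inequality. □

### C.3 Proof of the PU tracking bound

*Proof of Theorem 1.* Fix $S_0$ in the event of Proposition 1, and set $\kappa:=a/\widehat d$. Since $\widehat d\ge d/2\ge a$, we have $0<\kappa\le1$ and $\kappa d\le d_{\min}$.

Given $S_0$, the observations $y_t=\kappa(\phi(X_t)-\widehat\mu_-)$ are independent. Both $\phi(X_t)$ and $\widehat\mu_-$ lie in $[-\frac12,\frac32]$. Hence $y_t$ and $0$ lie in the interval $\kappa\big([-\frac12,\frac32]-\widehat\mu_-\big)$, whose length is at most $2$. The conditional means are

$$\theta_t=\kappa\big(M(\pi_t)-\widehat\mu_-\big)=a\pi_t+\kappa\big(M(\pi_t)-\widehat M(\pi_t)\big).$$

The first expression gives $V=\kappa dV_T\le d_{\min}V_T$. Projection does not increase the distance to $\pi_t\in[0,1]$, so the second gives

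$$a|\widehat\pi_t-\pi_t|\le|p_t-a\pi_t|\le|p_t-\theta_t|+|\widehat M(\pi_t)-M(\pi_t)|.$$

Square, sum over $t$, and take conditional expectations. By Proposition 2, Lemma 1 applies to $r_t:=\mathbb E[(p_t-\theta_t)^2\mid S_0]$. Together with Eq. (2), this yields

$$\mathbb E\big[L_T^{\rm trk}\mid S_0\big]\le\frac2{a^2}\Big(\sum_{t=1}^Tr_t+F\Big)\le\frac8{d_{\min}^2}\Big(2KA+KA^{2/3}T^{1/3}(d_{\min}V_T)^{2/3}+F\Big),$$

which is Eq. (7).

For $\eta=\eta_\star$, we have $8\le1/\eta_\star\le16+4\log(2e^2T^3)\le28\log(eT)$. Hence $1\le A\le56\log^2(eT)$. Since $K\le\frac32\log(eT)$, we obtain $8KA^{2/3}\le16KA\le1344\log^3(eT)$, which gives Eq. (8). □

**Remark 1** (A sharper logarithm, not needed above). The factor $K$ on the variation term in Eqs. (5) and (7) can be replaced by $6$. The case $V=0$ is trivial, so let $V>0$ and $h:=(AT^2/V^2)^{1/3}$. The left side of Eq. (12) is at most $AT/\ell$. It is also at most $\sqrt{A\ell}\,V$, because $\min\{A,x\}\le\sqrt{Ax}$. Use the first bound for $\ell>h$ and the second for $\ell\le h$. The two geometric series sum to at most

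$$\frac{2AT}h+(2+\sqrt2)\sqrt{Ah}\,V=(4+\sqrt2)\,A^{2/3}T^{1/3}V^{2/3}.$$

The logarithmic factor on $T^{1/3}V_T^{2/3}$ is therefore $\log^{4/3}(eT)$ for $\eta=\eta_\star$, and $\log^{2/3}(eT)$ for $\eta=1/8$.
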